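# A Fractional-Power Lower Bound for Fixed-Budget Combinatorial Pure Exploration with Bottleneck Reward

Claude

*Autonomous unpublished manuscript*

## Abstract

Du, Kuroki and Chen introduced Combinatorial Pure Exploration with the Bottleneck reward function (CPE-B) and left open a lower bound for the fixed-budget (FB) setting. We study this question for $s$-$t$ paths, in the worst case over $R$-sub-Gaussian instances with gap $\Delta$. On an explicit planar network with $n+1$ edges, the budget that is necessary and sufficient for error probability $\delta$ is, up to powers of $\log n$,

$$\frac{R^2}{\Delta^2}\Big(n^{\alpha}\ln^{1-\alpha}\frac1\delta+\sqrt n\,\ln\frac1\delta\Big),\qquad \alpha=\log_2\frac{1+\sqrt{33}}4=0.7537\ldots$$

Because of the fractional power, every error bound of the customary form $A\exp(-(T-T_0)/H)$ overstates the required budget by a polynomial factor at some confidence level. Moreover, the minimax budget can exceed the minimax expected sample complexity of the fixed-confidence (FC) setting by a polynomial factor. At high confidence, we also determine how far the factor $n$ in the known FB guarantee can be reduced when $s$ and $t$ are adjacent. The limit is $\tilde\Theta(\sqrt n)$ for undirected or acyclic networks and $\Theta(\log n)$ for directed networks.

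## 1 Introduction

In pure exploration for multi-armed bandits, a learner samples noisy arms in order to make one final decision. Combinatorial Pure Exploration (CPE) [4] lets this decision be a structured set of base arms, called a super arm. In the CPE-B model of Du et al. [6], a super arm is worth the smallest mean among its base arms. The main application is routing, where a path is only as fast as its slowest link.

For the FB setting, Du et al. give the algorithm $\mathtt{BSAR}$. With $n$ base arms and gap $\Delta$, its worst-case guarantee requires a budget of $\tilde O(nR^2\Delta^{-2}\ln\delta^{-1})$. They ask for a lower bound. When the network consists of parallel edges, the problem is ordinary best-arm identification, and this budget is optimal up to logarithmic factors [3]. We ask how much the structure of a network can save.

**Challenges of the FB setting.** A learner has two jobs: it must *search* for the critical edges, and it must *verify* them. In the FC setting the two costs add up, because the search can be run at constant confidence and repeated when it fails [6, 9]. A learner with a hard budget must instead pay in advance for every run of bad luck whose probability exceeds $\delta$. The usual change-of-measure argument captures the cost of verification, but it does not capture this further cost.

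Our example shows what this cost can be. The network splits into $m$ identical blocks for every power of two $m\le n$, and a randomized search handles one block by examining about $(n/m)^\alpha$ edges. A lucky learner can skip most blocks. However, an unlucky one must examine a constant fraction of them, and this has probability $\exp(-O(m))$. Taking $m\approx\ln\delta^{-1}$ suggests a cost of $m(n/m)^\alpha\approx n^\alpha\ln^{1-\alpha}\delta^{-1}$. We prove that no algorithm avoids this cost.

**Contributions.**

(i) We prove the fractional-power lower bound for all adaptive randomized algorithms (Theorem 2). All hard instances satisfy the uniqueness assumption of [6].

(ii) We give a polynomial-time algorithm that matches our lower bounds at every confidence level, up to powers of $\log n$, without knowing $\Delta$, $R$ or $\delta$ (Theorem 1 and Corollary 1).

(iii) We give a lower bound for every network with adjacent terminals, and show that directed cycles allow an exponential saving (Theorems 3 and 4).

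(iv) We separate the minimax FB and FC complexities by a polynomial factor (Corollary 2).

The proofs are in the Appendix.

### 1.1 Related Work

Carpentier and Locatelli [3] prove the FB lower bound for unstructured bandits, and Degenne [5] shows that some FB problems have no instance-optimal error exponent. Balagopalan et al. [2] convert FC algorithms into FB algorithms with logarithmic loss, starting from a sample bound that holds with probability $1-\delta$. Our separation shows that a bound in expectation cannot be converted with such a small loss.

A series-parallel network is a minimax tree, and noisy minimax trees are studied in [7, 11, 15]. Huang et al. [7] point out the gap between their upper bound of order $n$ and their lower bound of order $\sqrt n$. All lower bounds that we know of for these problems grow linearly in $\ln\delta^{-1}$.

For *exact* queries, Saks and Wigderson [17] show that Snir's algorithm [20] evaluates the binary AND-OR tree at the optimal expected cost $\Theta(n^\alpha)$. Santha [18] extends the lower bound to constant error. Ali Khan and Neininger [1], improving on Karp and Zhang [8], bound the tail of the normalized cost of Snir's algorithm by $\exp(-cx^{\kappa})$ for every $\kappa<1/(1-\alpha)$. Our lower bound shows that no algorithm has a larger tail exponent than $1/(1-\alpha)$.

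We borrow several ideas. Lemma 3 adapts the Saks–Wigderson recursion to Gaussian samples, and Lemma 4 is the classical adversary for deterministic game-tree search. Our search routine is Pearl's SCOUT [16] with random ordering. Kenyon and Yao [13] show that, for monotone functions, each false answer costs about one certificate's worth of queries. This idea underlies our repair step and the first part of Theorem 3.

## 2 Problem Formulation

A network $G$ has terminals $s$ and $t$. Its edges are the base arms, and its simple $s$-$t$ paths are the super arms. Playing edge $e$ returns an independent $R$-sub-Gaussian reward with unknown mean $w(e)$. We write $\mathtt{MinW}(M,w)=\min_{e\in M}w(e)$. As in [6], the maximizer $M_*$ is assumed to be unique, and its value is $\mathtt{OPT}$.

Let $\mathcal I(G,\Delta)$ be the set of instances in which $\mathtt{MinW}(M,w)\le\mathtt{OPT}-\Delta$ for all $M\ne M_*$. Throughout, $0<\Delta\le R$, $\delta\le0.01$ and $L=\ln\delta^{-1}$. A tilde hides powers of $\log n$ only.

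**Definition 1 (Minimax Budget).** $T^*(G,\Delta,\delta)$ is the least $T$ for which some algorithm uses at most $T$ samples and returns $M_*$ with probability at least $1-\delta$ on every instance in $\mathcal I(G,\Delta)$. The algorithm may be randomized and may know $\Delta$, $R$ and $\delta$.

We call $G$ *proper* if it consists of an edge $e_0$ from $s$ to $t$ and $n\ge1$ further edges, each lying on a simple $s$-$t$ path. On every proper network, the hardness $H^{\mathrm B}$ of [6, Theorem 4] has worst-case value $(n+1)/\Delta^2$. This value is attained when $w(e_0)=\Delta$ and all other means are zero.

**Definition 2 (Diamond Network).** $D_0$ is a single edge. $D_j$ consists of two copies of $D_{j-1}$, joined in series if $j$ is odd and in parallel if $j$ is even. For even $h\ge2$ and $n=2^h$, the network $G_n$ is $D_h$ together with $e_0$.

The nested copies form a complete binary tree, whose *nodes* of height $j$ are the copies of $D_j$. For a vector $x$ indexed by edges, let $\mathrm{val}(v,x)$ be the best bottleneck value of a path across node $v$. It is the minimum of the children's values at a series node and their maximum at a parallel node. By induction, $v$ has a path whose entries are all at least $\mathrm{val}(v,x)$, and a minimal cut whose entries are all at most $\mathrm{val}(v,x)$. Every path and every minimal cut of $D_h$ has $\sqrt n$ edges.

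For $m\in\{1,2,4,\dots,n\}$, the $m$ nodes of height $h-\log_2m$ are called *blocks*. We set

$$\mu=2^\alpha=\frac{1+\sqrt{33}}4,\qquad \beta=\frac2\mu=\mu-\frac12,\qquad \Psi=n^\alpha L^{1-\alpha}+\sqrt n\,L .$$

## 3 Algorithm for the Fixed-Budget Setting

The algorithm uses a randomized subroutine $\mathtt{Solve}(v)$, which computes $\mathrm{val}(v,x)$ exactly by reading entries of a table $x$. For a node of height $j$, it makes at most $7\mu^j$ reads in expectation (Lemma 1). A *batch* of edge $e$ is the mean of $b$ fresh samples of $e$.

**Algorithm 1** $\mathtt{Repair}(m,b)$, sub-algorithm of $\mathtt{BlockRepair}$

1. Start with an empty table $x$. When $\mathtt{Solve}$ reads an empty entry $x(e)$, fill it with a batch of $e$.
2. Call $\mathtt{Solve}$ on each of the $m$ blocks.
3. For $r=1,\dots,m$:
   - (a) Compute $\theta=\mathrm{val}(D_h,x)$ from the block values. Using filled entries only, find a path $P_r$ with entries at least $\theta$ and a minimal cut $K_r$ with entries at most $\theta$.
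   - (b) Draw a new batch $x'(e)$ for each $e\in P_r\cup K_r$.
   - (c) Let $e_r$ maximize $|x'(e)-x(e)|$ over $P_r\cup K_r$, and set $x(e_r)\leftarrow x'(e_r)$.
   - (d) Call $\mathtt{Solve}$ on the block containing $e_r$.
4. Return a most frequent path among $P_1,\dots,P_m$.

Each call to $\mathtt{Solve}$ is made in *attempts*. An attempt that would exceed $14(n/m)^\alpha$ reads is abandoned, and a new one starts with fresh random choices. If the $2m$ calls need more than $8m$ attempts in total, $\mathtt{Repair}$ aborts and returns nothing. The number of batches is therefore at most

$$Q_m=112\,m\,(n/m)^\alpha+2m\sqrt n .$$

**Algorithm 2** $\mathtt{BlockRepair}(T)$, algorithm for $G_n$ in the FB setting

1. For $m=1,2,4,\dots,n$, set $b_m=\lfloor T/(2(h+1)Q_m)\rfloor$, and run $\mathtt{Repair}(m,b_m)$ if $b_m\ge1$.
2. Take $\{e_0\}$ and the returned paths as candidates. Sample each of their edges $\lfloor T/(4h\sqrt n)\rfloor$ more times.
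3. Return the candidate with the largest empirical bottleneck value on these last samples.

**One repair per round.** Step 3(c) overwrites only one entry, although up to $2\sqrt n$ new estimates are available. Hence only one block has to be searched again. A bad estimate costs at most two rounds (Lemma 2), so $m$ rounds tolerate a constant times $m$ bad estimates.

**Theorem 1 (Fixed-budget Upper Bound).** *There is an absolute constant $C$ with the following property. $\mathtt{BlockRepair}$ uses at most $T$ samples, and if $T\ge Ch^2R^2\Delta^{-2}\Psi$, its error probability is at most $\delta$ on every instance in $\mathcal I(G_n,\Delta)$.*

Apart from averaging the samples, the running time is polynomial in $n$.

## 4 Lower Bounds for the Fixed-Budget Setting

### 4.1 The Cost of Search

Our main result is the following.

**Theorem 2 (Fixed-budget Lower Bound).** *Let $m\in\{1,2,4,\dots,n\}$ and*

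$$T\le\frac{R^2}{25600\,h^3\Delta^2}\;m\Big(\frac nm\Big)^{\alpha}.$$

*Every algorithm with budget $T$ has error probability at least $\exp(-4m)$ on some Gaussian instance in $\mathcal I(G_n,\Delta)$ with means in $\{-\Delta,0,\Delta\}$.*

**An adaptive adversary above random blocks.** Inside each block, we hide the block's value in one random edge, which is expensive to locate. An adversary chooses that value only after the edge has been located, and always keeps the final answer undecided. A real instance cannot adapt in this way. However, the adversary has at most $2^m$ possible outcomes, so one fixed outcome reproduces its behavior with probability $\exp(-O(m))$.

### 4.2 The Cost of Verification

**Theorem 3 (Lower Bound for General Networks).** *Let $G$ be proper. In $G-e_0$, let $\ell$ be the length of a longest simple $s$-$t$ path and $c$ the size of a largest minimal $s$-$t$ cut. Then*

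$$T^*(G,\Delta,\delta)\ge\frac{R^2}{4\Delta^2}\max\{\ell,c\}\,L .$$

*If $G$ is undirected or acyclic, then $\max\{\ell,c\}\ge\sqrt n$. For every directed $G$, $\max\{\ell,c\}=\Omega(\log n)$.*

Theorems 1–3 together determine the budget on $G_n$.

**Corollary 1 (Minimax Budget).** *For all $\Delta\le R$ and $\delta\le0.01$,*

$$T^*(G_n,\Delta,\delta)=\tilde\Theta\Big(\frac{R^2}{\Delta^2}\big(n^\alpha L^{1-\alpha}+\sqrt n\,L\big)\Big).$$

**Faster than exponential decay.** Put $\tau=T\Delta^2/R^2$. Once $\tau$ exceeds $n^\alpha$ by a polylogarithmic factor, the minimax error probability is

$$\exp\Big(-\tilde\Theta\Big(\min\Big\{(\tau/n^\alpha)^{1/(1-\alpha)},\ \tau/\sqrt n\Big\}\Big)\Big),\qquad \frac1{1-\alpha}=4.06\ldots$$

The first regime lasts until $L$ reaches $n^{1-1/(2\alpha)}\approx n^{0.337}$. Beyond that point, Theorem 3 shows that $G_n$ is the easiest proper undirected network of its size, up to a factor $O(\log^2n)$.

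**Exact queries.** Without noise, our arguments lose no logarithms. For $\exp(-n)\le\delta\le0.01$, evaluating the binary AND-OR tree with error $\delta$ takes $\Theta(n^\alpha L^{1-\alpha})$ queries in the worst case (Appendix B.2).

The directed case of Theorem 3 is also tight.

**Theorem 4 (Directed Networks).** *For every $j\ge1$, there is a proper directed network $G$ with $n=5\cdot2^j-4$ such that $T^*(G,\Delta,\delta)=O(R^2\Delta^{-2}\log n\,(L+\log\log n))$.*

## 5 Separation from the Fixed-Confidence Setting

When only the expected number of samples is counted, the explore-then-verify approach of [6, 9] removes the fractional power.

**Theorem 5 (Fixed-confidence Upper Bound).** *There is an algorithm for $G_n$, given only $R$ and $\delta$, that returns $M_*$ with probability at least $1-\delta$ whenever $M_*$ is unique. On $\mathcal I(G_n,\Delta)$, its expected sample complexity is*

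$$O\Big(\frac{hR^2}{\Delta^2}\Big(n^\alpha+\sqrt n\Big(L+\ln\ln\frac{3R}\Delta\Big)\Big)\Big).$$

**Corollary 2 (Polynomial Separations).** *Let $\gamma=(1-\alpha)(\alpha-\frac12)>0.06$, let $\Delta=R$, and let $n$ be large.*

*(i) At $L=n^{\alpha-1/2}$, the minimax budget on $G_n$ is $\tilde\Omega(n^\gamma)$ times the minimax expected sample complexity.*

*(ii) Suppose that $T_0,H\ge0$ and that a budget of $T_0+HL$ suffices on $\mathcal I(G_n,\Delta)$ for every $\delta\le0.01$. Then this budget is $\tilde\Omega(n^\gamma)$ times the minimax budget, either at $\delta=0.01$ or at $\delta=\exp(-n)$.*

**No choice of hardness parameter is tight.** An error bound $A\exp(-(T-T_0)/H)$, such as that of $\mathtt{BSAR}$, corresponds to a budget that is affine in $L$. By part (ii), no redefinition of $A$, $T_0$ and $H$ makes such a bound minimax optimal for bottleneck paths, even up to logarithmic factors.

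## 6 Conclusion and Future Work

We determined the minimax budget of CPE-B on the diamond network at all confidence levels. The search for critical edges costs a fractional power of $\ln\delta^{-1}$, which makes a hard budget polynomially more expensive than an expected one.

Our bounds are minimax rather than instance-wise, and they differ by a factor $O(\log^5n)$. It remains open to remove this factor, to describe the whole curve for arbitrary networks, and to find the largest FB/FC ratio for paths.

# Appendix

We use the following terminology. Suppose that the edges carry signs in $\{-1,+1\}$, and give each node the sign obtained by taking minima and maxima. A node of height $j$ is *neutral* if its sign is $(-1)^j$, and *decisive* otherwise. Thus a neutral child has sign $+1$ below a series node and $-1$ below a parallel node. An internal node is decisive exactly when both of its children are neutral.

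## A Proof for Algorithm $\mathtt{BlockRepair}$

### A.1 The Subroutine $\mathtt{Solve}$

At a leaf, $\mathtt{Solve}$ reads the entry. At an internal node $v$, it solves a uniformly random child and obtains its value $\theta$. It then *tests* whether the other child has value greater than $\theta$ (if $v$ is parallel) or less than $\theta$ (if $v$ is series). If so, it solves that child and returns its value. Otherwise it returns $\theta$.

A test computes the sign of a node, where the edge signs record the comparison of $x(e)$ with $\theta$. It evaluates a random child first, and evaluates the other child only if the first is neutral.

**Lemma 1.** *For every $x$ and every node $v$ of height $j$, $\mathtt{Solve}(v)$ makes at most $7\mu^j$ reads in expectation. The entries read determine $\mathrm{val}(v,x)$.*

*Proof.* Let $A_j$ and $B_j$ be the worst-case expected costs of testing a neutral and a decisive node of height $j$. We have $A_0=B_0=1$ and $B_j\le2A_{j-1}$. A neutral node has a decisive child, so $A_j\le B_{j-1}+\frac12A_{j-1}$. Induction gives $A_j\le\mu^j$ and $B_j\le\beta\mu^j$.

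$\mathtt{Solve}$ makes its second recursive call for at most one of the two choices of the first child. Its worst-case expected cost therefore satisfies $V_j\le\frac32V_{j-1}+\beta\mu^{j-1}$. Since $10.5+\beta<7\mu$, we get $V_j\le7\mu^j$.

Finally, $\mathtt{Solve}$ never errs, and with the same random choices it runs identically on any vector that agrees with $x$ on the entries read. ∎

In $\mathtt{Repair}$, a block is solved again whenever one of its entries is overwritten. Hence, at Step 3(a), the filled entries determine $\theta$. Setting the empty entries below $\theta$ yields the path $P_r$, and setting them above $\theta$ yields the cut $K_r$.

### A.2 Error Probability

**Lemma 2.** *Consider an instance in $\mathcal I(G_n,\Delta)$ with $M_*\ne\{e_0\}$, and let $b\Delta^2/R^2\ge256\ln(2500n)$.*

*(i) $\mathtt{Repair}(m,b)$ aborts with probability at most $\exp(-m)$, and never aborts if $m=n$.*

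*(ii) It returns a path other than $M_*$ with probability at most $\exp(-mb\Delta^2/(1024R^2))$.*

*Proof.* (i) Condition on the whole reward sequence of every edge and on all earlier random choices. The next attempt then runs on a fixed vector. By Lemma 1 and Markov's inequality, it succeeds with probability at least $1/2$. By Hoeffding's inequality, $8m$ attempts yield fewer than $2m$ successes with probability at most $\exp(-m)$. If $m=n$, every attempt makes one read and succeeds.

(ii) Call a batch *bad* if it differs from its mean by more than $\Delta/8$. We claim that the number of rounds with $P_r\ne M_*$ is at most twice the number of bad batches.

Suppose that all table entries on $P_r\cup K_r$ have error less than $\Delta/2$. Then $\mathtt{MinW}(P_r,w)>\theta-\Delta/2$. Since $M_*$ meets $K_r$, also $\mathtt{OPT}<\theta+\Delta/2$. The gap condition forces $P_r=M_*$.

So in a round with $P_r\ne M_*$, some entry on $P_r\cup K_r$ has error at least $\Delta/2$. If a batch drawn in Step 3(b) is bad, charge the round to it. Otherwise $|x'(e_r)-x(e_r)|\ge3\Delta/8$, so the overwritten entry had error at least $\Delta/4$. Charge the round to the bad batch that produced this entry. A batch is charged at most once when it is drawn and once when it is overwritten, which proves the claim.

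A wrong output therefore requires at least $i=\lceil m/4\rceil$ bad batches. Given the observed past, each batch is bad with probability at most $p=2\exp(-b\Delta^2/(128R^2))$. There are at most $Q_m\le114mn$ batches. A union bound over sets of $i$ batches bounds the probability of a wrong output by

$$\Big(\frac{\mathrm eQ_mp}{i}\Big)^i\le\Big(2500\,n\exp\Big(-\frac{b\Delta^2}{128R^2}\Big)\Big)^i\le\exp\Big(-\frac{mb\Delta^2}{1024R^2}\Big).\qquad∎$$

Now we prove Theorem 1.

*Proof.* There are $h+1$ values of $m$, so Step 1 uses at most $T/2$ samples. The candidates contain at most $(h+1)\sqrt n+1\le2h\sqrt n$ edges, so Step 2 also uses at most $T/2$.

Let $m$ be the smaller of $n$ and the least power of two that is at least $2L$. Since $m\le4L$, we have $Q_m\le160\Psi$. If $m<L$, then $m=n$ and $Q_m\le58n^{3/2}\le58\Psi m/L$. In both cases $Q_m\le160\Psi\min\{1,m/L\}$. For large $C$, rounding down loses at most a factor of two because $\Delta\le R$. Hence

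$$\frac{b_m\Delta^2}{R^2}\ge\frac{Ch}{960}\max\Big\{1,\frac Lm\Big\}.$$

If $M_*=\{e_0\}$, it is always a candidate. Otherwise, for large $C$, Lemma 2 applies and each of its two failure probabilities is at most $\exp(-2L)$. Thus $M_*$ is a candidate except with probability $2\delta^2\le\delta/2$.

In Step 2, each edge receives at least $ChLR^2/(8\Delta^2)$ samples. For large $C$, all these estimates have error less than $\Delta/2$ except with probability $4h\sqrt n\exp(-ChL/64)\le\delta/2$. If $M_*$ is a candidate and the estimates are this accurate, $M_*$ is returned. ∎

## B Lower Bounds for the Fixed-Budget Setting

### B.1 Hard Instances

A *marking* selects one child of every internal node. Given a marking and a sign for the root, we assign signs from the top down. A marked child inherits its parent's sign, and an unmarked child is neutral. These signs agree with the min-max rule. Moreover:

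- both children of a decisive node are neutral;
- the marked child of a neutral node is decisive.

Give each edge of $D_h$ mean $\Delta$ times its sign, and set $w(e_0)=0$. All rewards are Gaussian with variance $R^2$.

No parallel node has two positive children. By induction, a positive node is crossed by exactly one path of positive edges, and a negative node by none. The instance therefore belongs to $\mathcal I(G_n,\Delta)$, and $M_*=\{e_0\}$ exactly when the root is negative.

The *key edge* $z(v)$ is the leaf reached from $v$ by following marked children. If the sign of $v$ changes while the marks below it stay fixed, then $z(v)$ is the only edge below $v$ whose mean changes. Set

$$k=\Big\lfloor\frac{R^2}{200h^3\Delta^2}\Big\rfloor .$$

A node $v$ becomes *exposed* when the $(k+1)$-th sample of $z(v)$ is requested, before that sample is observed.

### B.2 Proof of Theorem 2

We first bound the probability of exposing a single block.

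**Lemma 3 (One Block).** *Let $0\le g\le h$. Give $D_g$ a fixed root sign and a uniformly random marking. A strategy that requests at most $S$ samples, and whose internal randomness is independent of the marking, exposes the root with probability at most*

$$\frac{4S}{(k+1)\mu^g}+\frac1{100}.$$

*Proof.* Let $a_j$ and $d_j$ be the expected numbers of exposed neutral and exposed decisive nodes of height $j$. Fix a node $v$ of height $j\ge1$ with children $u$ and $u'$. Condition on all marks except the choice between $u$ and $u'$. This fixes the sign of $v$, the edges $z(u)$ and $z(u')$, and the means of all other edges.

*Case (i): $v$ is decisive.* Both children are neutral under either choice, so the run is independent of that choice. Since $v$ is exposed exactly when its marked child is, the expected number of exposed children is $2\Pr[v\text{ exposed}]$.

*Case (ii): $v$ is neutral.* Let $\mathbb P$ and $\mathbb P'$ be the laws when $u$ and $u'$ are marked, respectively. Let $F$ be the event that $u$ is exposed and $u'$ is not exposed earlier, and define $F'$ symmetrically. Both events are determined by the strategy's randomness, the rewards of the other edges, and the first $k$ rewards of each of $z(u)$ and $z(u')$.

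On these data, $\mathbb P$ and $\mathbb P'$ differ in $2k$ Gaussian coordinates, each shifted by $2\Delta$. Under $\mathbb P$, the log-likelihood ratio $\Lambda$ has law $\mathcal N(\rho^2/2,\rho^2)$, where $\rho^2=8k\Delta^2/R^2\le1/(25h^3)$. If $k=0$, then $\Lambda=0$. Otherwise

$$\mathbb P[\Lambda>1/h]\le\exp\Big(-\frac1{8h^2\rho^2}\Big)\le\eta,\qquad\text{where }\eta=\exp(-3h).$$

Thus $\mathbb P[F]\le\mathrm e^{1/h}\mathbb P'[F]+\eta$, and symmetrically $\mathbb P'[F']\le\mathrm e^{1/h}\mathbb P[F']+\eta$. Averaging over the choice of mark gives

$$\Pr[\text{marked child exposed first}]\le\mathrm e^{1/h}\Pr[\text{unmarked child exposed first}]+\eta .$$

If $v$ is exposed, one of its children is exposed first. Hence

$$\Pr[v\text{ exposed}]\le2\mathrm e^{1/h}\Pr[\text{unmarked child exposed}]+\eta .$$

We now remove the conditioning and sum over the $2^{g-j}$ nodes of height $j$. This yields

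$$d_{j-1}=a_j,\qquad a_{j-1}\ge2d_j+\tfrac12\mathrm e^{-1/h}a_j-2^{g-j}\eta .$$

Let $\Phi_j=a_j+\beta d_j$ and $\lambda=\mathrm e^{-1/h}\mu$. Note that $\lambda\ge1$ because $h\ge2$. Using $\beta+\frac12=\mu$ and $\beta\mu=2$, we obtain $\Phi_{j-1}\ge\lambda\Phi_j-2^{g-j}\eta$.

At most $S/(k+1)$ leaves are exposed, so $\Phi_0\le\beta S/(k+1)$. Therefore

$$\Pr[\text{root exposed}]\le\Phi_g\le\lambda^{-g}\Phi_0+2^g\eta\le\frac{\mathrm e\beta S}{(k+1)\mu^g}+(2\mathrm e^{-3})^h .$$

Finally, $\mathrm e\beta<4$ and $(2\mathrm e^{-3})^2<1/100$. ∎

Next, fix $m$. Let $Y\subseteq\{-1,+1\}^m$ be the set of block-sign vectors that arise from a root sign and a marking above the blocks. Each $y\in Y$ determines the root sign.

**Lemma 4 (Adversary).** *Suppose that fewer than $m$ distinct blocks are named one at a time. There is a rule that assigns each block a sign when it is named, such that the assigned signs always extend both to a vector in $Y$ with positive root and to one with negative root.*

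*Proof.* When block $i$ is named, let $v$ be its highest ancestor, possibly $i$ itself, all of whose blocks have been named. This is not the root. Give $i$ the sign $(-1)^{\mathrm{height}(v)}$.

To extend the signs, order the unnamed blocks arbitrarily after the named ones. At each node above the blocks, mark the child that contains that node's last block. For $i$ and $v$ as above, $v$ is unmarked and the marked children lead from $v$ to $i$. So $i$ receives its assigned sign under either root sign. ∎

Now we prove Theorem 2.

*Proof.* Let $g=h-\log_2m$, so that $\mu^g=(n/m)^\alpha$. The hypothesis implies $T\le(k+1)m\mu^g/128$.

Draw the markings inside the blocks independently and uniformly. For $y\in Y$, let $\mathbb P_y$ be the joint law of these markings, the algorithm's randomness and all reward sequences, when the block signs are $y$. This is a mixture of instances from Section B.1. Let $E_y$ be the event that the output is wrong about whether $M_*=\{e_0\}$. It suffices to find $y$ with $\mathbb P_y[E_y]\ge\exp(-4m)$.

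*Step 1: a modified experiment.* Define $\mathbb Q_y$ like $\mathbb P_y$, except that the first $k$ rewards of each block's key edge have mean zero. Write each reward as its mean plus noise. Let $\omega$ consist of the block markings, the algorithm's randomness and all noise variables. The law of $\omega$ does not depend on $y$. For fixed $\omega$, the modified run uses $y_i$ only after block $i$ is exposed.

We can therefore run the modified experiment against the rule of Lemma 4, naming each block when it is exposed. We halt if all $m$ blocks become exposed. Let $U$ be the event that the algorithm finishes with some block unexposed.

For $\omega\in U$, two vectors in $Y$ with opposite root signs produce this same run, and the output is wrong for one of them. Taking expectations over $\omega$,

$$\sum_{y\in Y}\mathbb Q_y[E_y]\ge\Pr[U].\tag{1}$$

*Step 2: $\Pr[U]\ge1/2$.* Put $S=4T/m$. At most $m/4$ blocks receive more than $S$ requests. Let $X_i$ be the event that block $i$ is exposed within the first $\lfloor S\rfloor$ requests made to it.

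Consider the following strategy for block $i$. It internally simulates the algorithm, the edge $e_0$, the other blocks and the adversary, and always treats block $i$ as unnamed. It passes on the requests to block $i$ and stops after $\lfloor S\rfloor$ of them. This strategy does not use the marking of block $i$, and it agrees with our experiment until block $i$ is exposed.

The event $X_i$ depends on the rewards of the key edge of block $i$ only through the first $k$. Changing their mean from $0$ to $\Delta$ gives the setting of Lemma 3 with a positive root. By Pinsker's inequality, this changes the probability by at most $\Delta\sqrt k/(2R)\le1/80$. Hence

$$\Pr[X_i]\le\frac{16T}{(k+1)m\mu^g}+\frac1{100}+\frac1{80}<\frac14 .$$

The expected number of exposed blocks is thus at most $m/4+m/4$. Markov's inequality gives $\Pr[U]\ge1/2$.

*Step 3: back to the real experiment.* By (1) and $|Y|\le2^m$, some $y$ satisfies $\mathbb Q_y[E_y]\ge2^{-m-1}$. Given the markings, $\mathbb P_y$ and $\mathbb Q_y$ differ in $mk$ Gaussian coordinates, each shifted by $\Delta$. Hence

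$$\mathbb E_{\mathbb P_y}\big[(\mathrm d\mathbb Q_y/\mathrm d\mathbb P_y)^2\big]=\exp(mk\Delta^2/R^2)\le\exp(m).$$

By the Cauchy–Schwarz inequality,

$$\mathbb P_y[E_y]\ge\exp(-m)\,\mathbb Q_y[E_y]^2\ge\exp(-m)\,4^{-m-1}\ge\exp(-4m).\qquad∎$$

**Exact queries.** Let $L\le n$ and take $k=0$. Then $\Lambda=0$ and $\mathbb Q_y=\mathbb P_y$, so the proof does not use the noise. It shows that $m(n/m)^\alpha/128$ exact queries leave error at least $2^{-m-1}$ in deciding the root sign. The largest power of two with $4m<L$ gives the lower bound $\Omega(n^\alpha L^{1-\alpha})$. For the upper bound, let $m$ be the least power of two that is at least $L$, and solve all blocks. As in Lemma 2(i), $112m(n/m)^\alpha$ reads suffice except with probability $\exp(-m)\le\delta$.

### B.3 Proof of Theorem 3

*Proof.* We use Gaussian rewards of variance $R^2$. In both constructions below, $w(e_0)=0$ and all unspecified edges have mean $-\Delta$.

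First, give mean $\Delta$ to the edges of a longest path $P$ of $G-e_0$. Then $M_*=P$. Lowering any one edge of $P$ to $-\Delta$ makes $\{e_0\}$ optimal.

Second, let $K$ be a largest minimal cut of $G-e_0$. In $G-e_0-K$, take a tree of paths from $s$ to all vertices reachable from $s$, and a tree of paths to $t$ from all vertices that reach $t$. The trees are vertex-disjoint. By minimality, each edge of $K$ leads from the first tree to the second. Give both trees mean $\Delta$, so that $M_*=\{e_0\}$. Raising any one edge of $K$ to $\Delta$ creates exactly one positive path, which is then optimal.

All these instances lie in $\mathcal I(G,\Delta)$. Suppose that two instances have different answers and differ only on edge $e$, and that an algorithm errs with probability at most $\delta$ on both. By [10, Lemma 1], the expected number of samples of $e$ on the first instance, multiplied by the divergence between its two reward laws, is at least $\ln(1/(2.4\delta))\ge L/2$. Here the divergence is $2\Delta^2/R^2$. Summing over $P$, or over $K$, proves the bound on $T^*$.

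Next we show that $n\le\ell c$ for undirected or acyclic $G$. Inequalities of this kind are known for connected matroids [14], and we give a direct proof. An undirected proper network has no cut vertex, because every other edge shares a cycle with $e_0$. By [12], its vertices can be ordered with $s$ first and $t$ last, so that every other vertex has an earlier and a later neighbor. Orient all edges forward. In both the undirected and the acyclic case, $G-e_0$ is now acyclic and every edge lies on a directed $s$-$t$ path.

Let the *level* of a vertex be the length of a longest directed path to it from $s$. Levels increase strictly along edges, and $t$ has level at most $\ell$. For each $i\ge0$ below the level of $t$, the edges from level at most $i$ to level above $i$ form a cut. This cut is minimal, since each of its edges lies on a path that crosses it only once. These at most $\ell$ cuts cover all $n$ edges, so $n\le\ell c$.

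Finally, let $G$ be directed. The Boolean function that indicates whether a subgraph of $G-e_0$ connects $s$ to $t$ depends on all $n$ edges. By Simon's theorem [19], any function that depends on $n$ variables has an input at which $\Omega(\log n)$ single-bit changes alter its value. If that input is connected, all these edges lie on any one present path. Otherwise, they all lie in any one absent minimal cut. Thus $\max\{\ell,c\}=\Omega(\log n)$. ∎

### B.4 Proof of Corollary 1

*Proof.* Theorem 1 gives the upper bound, and Theorem 3 gives the term $\sqrt n\,L$ of the lower bound. If $L>n$, this term dominates, since $n^\alpha L^{1-\alpha}\le L$.

If $L\le n$, let $m$ be the largest power of two with $4m<L$. It exists because $L>4$, and it satisfies $L/8\le m\le n$. Since $\exp(-4m)>\delta$, Theorem 2 gives $T^*=\Omega(R^2n^\alpha L^{1-\alpha}/(h^3\Delta^2))$. ∎

## C Proof for Directed Networks

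We prove Theorem 4.

*Proof.* Let $W_0$ be a single directed edge. The network $W_j$ has terminals $s,t$, two further vertices $u,v$, and four *outer* edges $su,sv,ut,vt$. It also contains one copy of $W_{j-1}$ from $u$ to $v$ and another from $v$ to $u$. By induction, it has $5\cdot2^j-4$ edges, each lying on a simple $s$-$t$ path. Let $G$ be $W_j$ together with $e_0$.

Use batches of size $b=\lfloor T/(4j+2)\rfloor$. Estimate $e_0$ and the four outer edges. If the estimate of $su$ exceeds that of $sv$, continue recursively in the copy from $u$ to $v$. Otherwise continue in the other copy. At $W_0$, estimate its single edge. Return the empirically best path among those that use only estimated edges.

Suppose that all $4j+2$ estimates have error less than $\Delta/2$. Suppose also that $M_*$ crosses the current network through its copy from $u$ to $v$. Replacing $su$ and the part inside that copy by $sv$ gives another simple path. Hence $w(sv)\le\mathtt{OPT}-\Delta\le w(su)-\Delta$, and the algorithm enters the correct copy. The other direction is symmetric.

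All edges of $M_*$ are therefore estimated, and $M_*$ is returned. The error probability is at most $2(4j+2)\exp(-b\Delta^2/(8R^2))$, which gives the stated budget. ∎

## D Proofs for the Fixed-Confidence Setting

We first prove Theorem 5.

*Proof.* Regard $G_n$ as a parallel node with children $D_h$ and $e_0$. The algorithm runs independent stages $i=0,1,\dots$, with $\varepsilon_i=2^{-i}R$.

*Exploration.* Use a new table, filled on demand with batches of size $\lceil128\cdot4^i\ln(32(n+1))\rceil$. For the analysis, imagine that all its entries are drawn in advance. They all have error at most $\varepsilon_i/8$ with probability at least $15/16$.

Solve $D_h$ and read $e_0$, obtaining a best path $P$ for the table. At every parallel node crossed by $P$, solve the child that $P$ avoids, and take a minimal cut of that child whose entries are at most its value. Let $K$ be the union of these cuts. Every path other than $P$ meets $K$, since it chooses the other child at one of these nodes.

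For even $j\in[2,h]$, the path $P$ crosses at most $2^{(h-j)/2}$ nodes of height $j$, and each contributes $2^{(j-2)/2}$ edges to $K$. It follows that $|P\cup K|\le h\sqrt n$. Since $\mu^2>2$, Lemma 1 bounds the expected number of reads by $O(\mu^h+\sum_j2^{(h-j)/2}\mu^j)=O(n^\alpha)$.

*Verification.* Take $\lceil128\cdot4^i\ln(4(n+1)(i+1)^2/\delta)\rceil$ fresh samples of each edge in $P\cup K$, with averages $\hat w$. Return $P$ if $\min_P\hat w-\max_K\hat w>\varepsilon_i/4$.

The verification errors in stage $i$ are all at most $\varepsilon_i/8$ except with probability $\delta/(2(i+1)^2)$. These probabilities sum to less than $\delta$. If the errors are this small and the algorithm stops, then $\min_Pw>\max_Kw$, so $P=M_*$.

*Stopping.* Suppose that $\varepsilon_i\le\Delta$ and both sets of estimates are accurate, which has probability at least $7/8$. Then $P=M_*$. Each avoided child has true value at most $\mathtt{OPT}-\Delta$, because rerouting $M_*$ through it gives a different path. The table error on its value, the table error on its cut and the verification error add up to at most $3\varepsilon_i/8$. Thus

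$$\max_K\hat w\le\mathtt{OPT}-\Delta+3\varepsilon_i/8,\qquad \min_P\hat w\ge\mathtt{OPT}-\varepsilon_i/8,$$

and the algorithm stops.

Since $h\sqrt n=O(n^\alpha)$, stage $i$ has expected cost $O(4^ih(n^\alpha+\sqrt n(L+\ln(i+1))))$. With $i_0=\lceil\log_2(R/\Delta)\rceil$, stage $i_0+r$ is reached with probability at most $8^{-r}$. Summing over the stages gives the stated bound. Every instance with a unique optimum lies in $\mathcal I(G_n,\Delta)$ for some $\Delta>0$, so the algorithm stops almost surely on it. ∎

Finally, we prove Corollary 2.

*Proof.* Let $L_1=n^{\alpha-1/2}$. At $L=L_1$, Corollary 1 gives a minimax budget of $\tilde\Omega(n^{\alpha+\gamma})$, while Theorem 5 uses $\tilde O(n^\alpha)$ samples in expectation. This proves (i).

For (ii), we have $T_0+HL_1=\tilde\Omega(n^{\alpha+\gamma})$. Hence $T_0=\tilde\Omega(n^{\alpha+\gamma})$ or $H=\tilde\Omega(n^{1/2+\gamma})$. In the first case, compare with the minimax budget $\tilde O(n^\alpha)$ at $\delta=0.01$. In the second case, compare $Hn$ with the minimax budget $\tilde O(n^{3/2})$ at $L=n$. ∎
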